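\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title[The optimal stability margin of damped wave equations]{The optimal stability margin of damped wave equations in one dimensional space with a damping depending on space and time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the wave equation on $(0,1)$ with Dirichlet, Neumann, or dynamic boundary conditions and a damping $0\le a(t,x)\le M$ which, in the first two cases, is bounded below on a strip of width at most $1/4$. We ask how large a perturbation of $a$ can be without destroying the decay. As $M\to+\infty$ with the other parameters fixed, the worst margin in $L^2$ is of order $M^{-1/2}$ among dampings independent of time, but only of order $M^{-1}$ among all dampings. The example equals $M$ outside a periodic sequence of ellipses in space-time. Its margin is of order $M^{-1}$ exactly when an angle describing the ellipses is a rational multiple of $\pi$. We also prove a matching decay estimate in $L^p$, $1\le p\le+\infty$, with universal constants.
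\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study the worst decay rate and the worst stability margin of a string whose damping depends on space and time and is known only through pointwise bounds. The equation is
\begin{equation}\label{W}
u_{tt}-u_{xx}+(a+b)u_t=0\quad\text{in }\mR_+\times(0,1),
\end{equation}
with one of the boundary conditions
\begin{align*}
&\text{Dirichlet:}&& u(t,0)=u(t,1)=0,\\
&\text{Neumann:}&& u_x(t,0)=u_x(t,1)=0,\\
&\text{dynamic, with $\kappa>0$:}&& (u_x-\kappa u_t)(t,0)=(u_x+\kappa u_t)(t,1)=0.
\end{align*}
The perturbation $b\in L^\infty(\mR_+\times(0,1))$ is real and has no sign. The damping $a$ is measurable and, for some $M\ge1$, satisfies
\begin{equation}\label{H}
\begin{gathered}
0\le a\le M\quad\text{and, in the Dirichlet and Neumann cases,}\\
a\ge\lambda>0\ \text{ in }\ \mR_+\times(x_0-\eps_0,x_0+\eps_0)\subset\mR_+\times(0,1).
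\end{gathered}
\end{equation}
We measure solutions by $E_p(t)=\|u_t(t,\cdot)\|_{L^p}+\|u_x(t,\cdot)\|_{L^p}$, always with $E_p(0)<+\infty$, and we put
\[
\sigma=\begin{cases}\lambda\eps_0^3&\text{(Dirichlet, Neumann)},\\ \min\{\kappa,1/\kappa\}&\text{(dynamic)},\end{cases}
\qquad\qquad \delta=\min\{\sigma,1/M\}.
\]
The equation is called \emph{exponentially stable} if $E_2(t)\le C'e^{-\gamma t}E_2(0)$ with $C',\gamma>0$ independent of the solution.

For $p=2$ and $b=0$, exponential decay is well understood. We refer to \cite{CZ} for $a=a(x)$ and to \cite{LLTT,Kl} for time-dependent dampings. For $a=a(x)$ and the Dirichlet condition, the recent Lyapunov function of Coron \cite{Co} yields an explicit rate, which is $O(M^{-2})$ when the other parameters are fixed. Stationary dampings which change sign are studied in \cite{FZ,BR}, and Liu, Rao, and Zhang \cite{LRZ} give a quantitative sufficient condition on the negative part. Time dependence is known to create new effects: exceptional periods for on-off feedbacks \cite{MV}, and arbitrarily fast decay for pulsating dampings \cite{GGH}.

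The $L^p$ theory was developed in \cite{Ha,KMJC}, and partial results for $p=+\infty$ are in \cite{AA,KMJC}. The closest work to ours is that of Chitour and Nguyen \cite{CN}. Under \eqref{H}, for $1<p<+\infty$ and $b=0$, they prove that $E_p$ decays at an exponential rate $\gamma$ depending only on $p$, $M$, and $(\lambda,\eps_0)$ or $\kappa$. For the Dirichlet condition they also prove that the decay persists when $\|b\|_{L^\infty}\le\alpha$, with $\alpha$ depending on the same parameters \cite[Section 4.3]{CN}. They do not estimate $\gamma$ or $\alpha$, and they leave open the cases $p=1$ and $p=+\infty$.

Our aim is to find how large $\gamma$ and $\alpha$ can be. It is classical that overdamping limits $\gamma$ to $O(1/M)$. This says little about $\alpha$, since overdamped solutions have almost no kinetic energy and hardly feel $b$. A wave that does oscillate penetrates a region where $a=M$ to the depth $M^{-1/2}$, and loses a fraction of order $M^{-1/2}$ of its energy there. This skin effect suggests that $\alpha$ is of order $M^{-1/2}$. We prove that the prediction is right for dampings independent of time and wrong in the class \eqref{H}.

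Fix $x_1\in(0,1)$, $0<\ell<\min\{x_1,1-x_1\}$, and $0<\vartheta<\pi/2$. Define
\[
\cE=\Big\{(t,x):\frac{(t-1/2)^2}{\sin^2\vartheta}+\frac{(x-x_1)^2}{\cos^2\vartheta}<\ell^2\Big\},
\qquad
a_M=\begin{cases}0&\text{in }\bigcup_{n\in\mathbb Z}\big(\cE+(n,0)\big),\\ M&\text{elsewhere.}\end{cases}
\]
Then $a_M$ satisfies \eqref{H} with $\lambda=M$ on any strip which misses $\cE$. Our main result concerns these dampings.

\begin{theorem}\label{thm-holes}
Consider \eqref{W} with $a=a_M$ and any one of the three boundary conditions.
\begin{enumerate}
\item[(i)] Let $\vartheta/\pi$ be rational. There are $K,c>0$, depending only on $\vartheta$ and $\ell$, such that if $K/M\le\alpha\le c$ and $b\equiv-\alpha$, then for each $1\le p\le+\infty$ some solution satisfies
\[
\limsup_{t\to+\infty}e^{-c\alpha t}E_p(t)=+\infty .
\]
\item[(ii)] Let $\vartheta/\pi$ be irrational. For every $K>0$ there is $M_0$ such that \eqref{W} is exponentially stable whenever $M\ge M_0$ and $\|b\|_{L^\infty}\le K/M$.
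\end{enumerate}
\end{theorem}

The next theorem shows that the order $1/M$ in (i) is the worst possible. It includes both endpoint values of $p$.

\begin{theorem}\label{thm-decay}
There is a universal constant $c>0$ such that, for each of the three boundary conditions, if \eqref{H} holds and $\|b\|_{L^\infty}\le c\delta$, then
\[
E_p(t)\le4e^{-c\delta t}E_p(0)\qquad\text{for } t\ge0\text{ and }1\le p\le+\infty .
\]
\end{theorem}

When $a$ does not depend on time, much larger perturbations are allowed, even time-dependent ones.

\begin{theorem}\label{thm-stat}
There is a universal constant $c>0$ such that, for each of the three boundary conditions, if $a=a(x)$ satisfies \eqref{H} and $\|b\|_{L^\infty}\le c\min\{\sigma,M^{-1/2}\}$, then \eqref{W} is exponentially stable.
\end{theorem}

Thus, for large $M$, every frozen damping $a_M(t_0,\cdot)$ tolerates perturbations of size $cM^{-1/2}$, while in the rational case $a_M$ itself is destabilized by the constant $-K/M$.

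To summarize, fix the boundary condition and the parameters in \eqref{H}, leaving $x_0$ free as in \cite{CN}. Let $\gamma_p$ be the supremum of the $\gamma$ such that $E_p(t)=O(e^{-\gamma t})$ for $b=0$, all $a$ satisfying \eqref{H}, and all solutions. Let $\alpha_p$ be the supremum of the $\alpha$ such that $E_p(t)\to0$ for all such $a$, all $\|b\|_{L^\infty}\le\alpha$, and all solutions. Define $\alpha_p^{\rm stat}$ in the same way with $a=a(x)$. We write $\asymp$ for two-sided bounds with universal constants.

\begin{corollary}\label{cor}
Assume that $\delta$ is below a universal constant and, in the Dirichlet and Neumann cases, that $\lambda\le M$ and $\eps_0\le1/8$. Then
\[
\gamma_p\asymp\alpha_p\asymp\min\{\sigma,M^{-1}\}\quad(1\le p\le+\infty),
\qquad
\alpha_2^{\rm stat}\asymp\min\{\sigma,M^{-1/2}\}.
\]
\end{corollary}

Following \cite{Ha,KMJC,CN}, we work with the Riemann invariants $\rho=u_x+u_t$ and $\xi=u_x-u_t$. With $q=a+b$, they solve
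\begin{gather}
\rho_t-\rho_x=-\tfrac q2(\rho-\xi),\qquad \xi_t+\xi_x=\tfrac q2(\rho-\xi),\label{S}\\
\xi(t,0)=r\rho(t,0),\qquad \rho(t,1)=r\xi(t,1),\label{BC}
\end{gather}
where $r=1$, $r=-1$, and $r=(\kappa-1)/(\kappa+1)$ in the three cases. System \eqref{S} is the Goldstein--Taylor model of kinetic theory. Its $L^2$ rates for $q=q(x)$ are studied in \cite{BS,AESW}. For related kinetic equations with a degenerate stationary coefficient, Doeblin's method gives $L^1$ rates which are exponentially small in $M$ \cite{EM}.

The idea behind Theorem \ref{thm-holes} is that a large damping freezes the string. A well chosen frozen profile is released on the lower half of $\partial\cE$, moves freely in $\cE$, and is back at rest in its initial position on the upper half. No boundary layer forms, so the skin effect disappears. The existence of such a motion is governed by the billiard of characteristics in $\cE$, which John \cite{Jo} used to study the Dirichlet problem for the vibrating string. The polynomial solutions in rational ellipses and the ergodic argument in irrational ones are classical in that subject; see \cite{DWZ} and its references. Their use for damped waves appears to be new. Theorem \ref{thm-decay} relies, as does \cite{CN}, on estimating the variation along characteristics by a dissipation. We replace the $L^p$ energy by a logarithmic entropy, in the spirit of Nash \cite{Na}, and work directly in $L^1$.

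Theorem \ref{thm-holes}(ii) and Theorem \ref{thm-stat} are proved for $p=2$ only. We do not determine the order of the margin for irrational $\vartheta/\pi$.

Section \ref{sec-op} collects properties of the evolution operator, and Section \ref{sec-lem} contains three lemmas. Theorem \ref{thm-decay} is proved in Section \ref{sec-decay} and Theorem \ref{thm-holes} in Section \ref{sec-holes}. Theorem \ref{thm-stat} and Corollary \ref{cor} are proved in Section \ref{sec-stat}. Outside Section \ref{sec-holes}, $c$ and $C$ denote universal positive constants.

\section{The evolution operator in the $L^p$-setting}\label{sec-op}

Let $X_p=[L^p(0,1)]^2$, with $\|(\rho,\xi)\|_p=(\|\rho\|_{L^p}^p+\|\xi\|_{L^p}^p)^{1/p}$ and the usual change for $p=+\infty$. The norm and scalar product of $X_2$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $U=(\rho,\xi)$, put
\[
\cA U=(\rho_x,-\xi_x),\qquad RU=(\xi,\rho),\qquad \Lambda=\tfrac12(I-R).
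\]
Then $\Lambda$ is an orthogonal projection, $\Lambda U=(u_t,-u_t)$, and \eqref{S} reads $U_t=\cA U-q\Lambda U$.

For $q=0$, the data are transported along rays and multiplied by $r$ at each reflection. The resulting operators $S_0(t)$ are contractions of every $X_p$, and reversing the rays gives $S_0(t)^*=RS_0(t)R$. For bounded $q$, the evolution operator is the sum of the series obtained by iterating
\[
S_q(t,s)=S_0(t-s)-\int_s^tS_0(t-\tau)\,q(\tau,\cdot)\Lambda S_q(\tau,s)\,d\tau .
\]
This gives the broad solutions used in \cite{CN}. For $p=+\infty$ we mean the solution in $X_2$ with bounded data.

We call $U$ \emph{admissible} if it comes from data for \eqref{W}. This means $\int_0^1(\rho+\xi)=0$ in the Dirichlet case and is no restriction otherwise. The admissible subspace is invariant and contains the range of $\Lambda$. We shall use four standard facts.
\begin{enumerate}
\item[(P1)] If $0\le q\le M$, then $S_q$ is a contraction of every $X_p$. It preserves positivity if $r\ge0$. In general $|S_qU|\le\widetilde S_q|U|$ componentwise, where $\widetilde S_q$ corresponds to $|r|$. To see this, write $-q\Lambda=-\frac M2I+\frac12\big((M-q)I+qR\big)$ and expand in the last term, which is a non-negative matrix of norm $M/2$.
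\item[(P2)] $S_q(t,s)^*=RS_{\check q}(t,s)R$, where $\check q(\tau,x)=q(t+s-\tau,x)$. This follows by taking adjoints in the series.
\item[(P3)] If $q_n\to q$ boundedly and a.e., then $S_{q_n}\to S_q$ strongly in $X_p$ for $p<+\infty$.
\item[(P4)] If $U_t=\cA U-q\Lambda U+G$ with $G\in L^2$ and \eqref{BC} holds, then
$\frac12\frac{d}{dt}\|U\|^2\le-\langle q\Lambda U,\Lambda U\rangle+\langle G,U\rangle$.
\end{enumerate}
The same facts, including positivity, hold for \eqref{S} on the circle $\mT=\mR/2\mathbb Z$.

\section{Some useful lemmas}\label{sec-lem}

Let $(\rho,\xi)$ be a smooth positive solution of \eqref{S} with $q=a$ and $0\le a\le M$. Then
\begin{equation}\label{entropy}
\partial_t(\log\rho+\log\xi)-\partial_x(\log\rho-\log\xi)=\nu,
\qquad \nu:=\frac a2\,\frac{(\rho-\xi)^2}{\rho\xi}.
\end{equation}
Let $Q$ be a compact convex polygon in which the solution is defined. Denote by $\rho^+(y)$ and $\rho^-(y)$ the maximum and minimum of $\rho$ on the segment $Q\cap\{t+x=y\}$. Denote by $\xi^\pm(z)$ those of $\xi$ on $Q\cap\{t-x=z\}$. Integrating over the non-empty segments, set
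\[
m^\pm(Q)=\int\rho^\pm\,dy+\int\xi^\pm\,dz,\qquad D(Q)=\iint_Q\nu\,dt\,dx .
\]
The first lemma says that the solution is almost freely transported when $MD(Q)$ is small. It does not involve the boundary conditions.

\begin{lemma}\label{lem-env}
We have
\[
m^+(Q)-m^-(Q)\le\tfrac12\sqrt{MD(Q)}\;m^+(Q)
\qquad\text{and}\qquad
\iint_Q\rho\xi\,dt\,dx\le\tfrac18\,m^+(Q)^2 .
\]
\end{lemma}

\begin{proof}
In the coordinates $y=t+x$, $z=t-x$, we have $dy\,dz=2\,dt\,dx$ and
\[
|\partial_z\sqrt\rho|^2=\frac a{32}\,\xi\nu,\qquad |\partial_y\sqrt\xi|^2=\frac a{32}\,\rho\nu .
\]
The Cauchy--Schwarz inequality on a segment gives
\[
\big(\sqrt{\rho^+(y)}-\sqrt{\rho^-(y)}\big)^2\le\frac M{32}\int\xi^+\,dz\int_{Q\cap\{t+x=y\}}\nu\,dz .
\]
Integrate in $y$ and add the corresponding estimate for $\xi$. The squared $L^2$ distance between $(\sqrt{\rho^+},\sqrt{\xi^+})$ and $(\sqrt{\rho^-},\sqrt{\xi^-})$ is then at most $MD(Q)m^+/16$. Hence $\sqrt{m^+}-\sqrt{m^-}\le\frac14\sqrt{MD(Q)m^+}$. Multiplying by $\sqrt{m^+}+\sqrt{m^-}\le2\sqrt{m^+}$ gives the first assertion. The second follows from $\iint_Q\rho\xi\le\frac12\int\rho^+\int\xi^+$.
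\end{proof}

The second lemma produces an unstable spectral value from one test vector. It is an instance of the Schur complement method for block operators \cite{Tr}.

\begin{lemma}\label{lem-spec}
Let $P$ be a bounded operator on $X_2$ with $P^*=RPR$ and $\|P\Lambda\|\le1/2$. Assume that, for some $\mu_0\ge1$ and some $Z_0\in\ker\Lambda$,
\begin{equation}\label{test}
\langle PZ_0,Z_0\rangle-2\|\Lambda PZ_0\|^2>\mu_0\|Z_0\|^2 .
\end{equation}
Then the spectrum of $P$ contains a real number $\mu>\mu_0$.
\end{lemma}

\begin{proof}
In the decomposition $X_2=\ker\Lambda\oplus\operatorname{ran}\Lambda$, the hypotheses give
\[
P=\begin{pmatrix}A_1&-B^*\\ B&A_2\end{pmatrix},\qquad A_1=A_1^*,\quad A_2=A_2^*,\quad \|A_2\|\le\tfrac12 .
\]
For $\mu\ge1$, the operator $P-\mu$ is invertible if and only if the self-adjoint operator
$\Sigma(\mu)=A_1-\mu-B^*(\mu-A_2)^{-1}B$
is invertible. The maximum of the spectrum of $\Sigma(\mu)$ is continuous in $\mu$ and negative for large $\mu$. It is positive at $\mu_0$ by \eqref{test}, since $\|(\mu_0-A_2)^{-1}\|\le2$. So it vanishes at some $\mu>\mu_0$.
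\end{proof}

The third lemma is a form of the skin effect which holds for every measurable $a(x)$. In it, $w$ and $z$ stand for the Fourier transforms in time of $u_t$ and $u_x$, and the norms are those of $L^2(0,1)$.

\begin{lemma}\label{lem-res}
Let $a=a(x)$ satisfy \eqref{H}, let $\omega\in\mR$, and let $w,z\in H^1(0,1)$ solve
\[
w'=i\omega z,\qquad z'=(i\omega+a)w-h .
\]
Assume, according to the boundary condition, that $w$ vanishes at $0$ and $1$, or that $z$ does, or that $z(0)=\kappa w(0)$ and $z(1)=-\kappa w(1)$. Then
\[
\|w\|\le C\Gamma\|h\|,\qquad \Gamma:=\max\{1/\sigma,\sqrt M\}.
\]
\end{lemma}

\begin{proof}
Put $J=\int_0^1a|w|^2+\kappa(|w(0)|^2+|w(1)|^2)$, where the last term is present only in the dynamic case. The real and imaginary parts of $\int_0^1(z\bar w)'$ give
\begin{equation}\label{J}
J\le\|h\|\|w\|,\qquad \|w'\|^2\le\omega^2\|w\|^2+|\omega|\|h\|\|w\| .
\end{equation}
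Since $\Gamma\ge1$, it is enough to prove
\begin{equation}\label{goal}
\|w\|^2\le C(\Gamma J+\|h\|^2).
\end{equation}

Let first $|\omega|\le1$. There is a point $x_*$ with $|w(x_*)|^2\le J/\sigma$. By \eqref{J},
\[
\|w-w(x_*)\|\le2^{-1/2}\|w'\|\le2^{-1/2}(\|w\|+\|h\|),
\]
and \eqref{goal} follows.

Let now $|\omega|\ge1$. By homogeneity, assume that $\max(|w|^2+|z|^2)=1$, the maximum being attained at $x_*$. Let $Y=(Y_1,Y_2)$ be the real or the imaginary part of $(w,iz)$, chosen so that $|Y(x_*)|\ge2^{-1/2}$. Then
\[
Y_1'=\omega Y_2,\qquad \big|\,|Y|'\,\big|\le a|w|+|h| .
\]
If $\int_0^1(a|w|+|h|)\le1/5$, take $I=[0,1]$. Otherwise take a closed interval $I\ni x_*$ with $\int_I(a|w|+|h|)=1/5$. In both cases $|Y|\ge1/2$ on $I$.

On the set $\{x\in I:|Y_1|<1/4\}$ we have $|\omega|/4\le|Y_1'|\le|\omega|$. So $Y_1$ is monotone on each component of this set, and all components except at most two have length at least $1/(2|\omega|)$. There are therefore at most $4|\omega|$ components. In each, $|Y_1|\le\theta$ holds on a set of measure at most $8\theta/|\omega|$. Consequently
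\begin{equation}\label{sub}
\big|\{x\in I:|w(x)|\le\theta\}\big|\le32\,\theta\qquad\text{for }0<\theta<1/4 .
\end{equation}

If $\int_I(a|w|+|h|)=1/5$, we split $I$ according to whether $|w|\le\theta$ and obtain
\[
\tfrac15\le32M\theta^2+J/\theta+\|h\| .
\]
The choice $\theta=(320M)^{-1/2}$ gives $1\le C(\sqrt MJ+\|h\|^2)$.

If $I=[0,1]$, then in the Dirichlet and Neumann cases \eqref{sub} with $\theta=\eps_0/32$ shows that $|w|>\eps_0/32$ on half of $(x_0-\eps_0,x_0+\eps_0)$. Hence $J\ge c\sigma$. In the dynamic case, $J\ge\frac{\kappa}{1+\kappa^2}|Y(0)|^2\ge\sigma/8$. As $\|w\|\le1$, \eqref{goal} holds in every case.
\end{proof}

\section{Exponential decay in the $L^p$-framework with universal constants}\label{sec-decay}

We first show that, for $b=0$, the $L^1$ norm is halved in a time of order $1/\delta$. The other values of $p$ and the perturbation are treated afterwards.

\subsection{The Dirichlet and Neumann boundary conditions}
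Extend $a$ evenly, set $U(t,-x)=rRU(t,x)$, and extend both with period $2$. An admissible solution becomes a solution of \eqref{S} on $\mT$ with $\Pi U=0$, where
\[
\Pi U=\Big(\frac14\int_\mT(\rho+\xi)\,dx\Big)(1,1).
\]
On $\mT$ we have $S_a\Pi=\Pi S_a=\Pi$.

\begin{proposition}\label{pro-circle}
There is $T\le C/\delta$, depending only on $\delta$, with the following property. If $0\le a\le M$ on $(0,T)\times\mT$ and $a\ge\lambda$ for $|x-x_0|<\eps_0$, then $S_a(T,0)-\Pi$ has norm at most $1/2$ on $[L^1(\mT)]^2$.
\end{proposition}

\begin{proof}
By (P3), we may assume that $a$ is smooth and that $a\ge\lambda$ for $|x-x_0|\le\eps:=\eps_0/2\le1/4$. By splitting data into positive and negative parts, and by density, it suffices to consider smooth data $V_0\ge0$ with $\|V_0\|_1=1$. Let $U=(\rho,\xi)$ be the solution with data $(1,1)+V_0$. Then $\rho,\xi\ge1$, $\int_\mT(\rho+\xi)=5$, and $U(t)-\Pi U(t)=(S_a(t,0)-\Pi)V_0$.

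\medskip
\emph{Step 1: a time interval with small dissipation.}
We have $0\le\int_\mT(\log\rho+\log\xi)\le1$ at all times, so \eqref{entropy} gives $\int_0^\infty\!\int_\mT\nu\le1$. Let $N\ge6/\delta$ be an integer and $T=12N$. On some time interval of length $12$ in $[0,T]$, the integral $D$ of $\int_\mT\nu$ is at most $1/N$. Translate the variables so that this interval is $[-6,6]$ and $x_0=0$, and regard $U$ as a periodic function of $x\in\mR$.

Let $Q=\{|t|+|x|\le6\}$. Then $MD(Q)\le6MD\le1$. By Lemma \ref{lem-env}, $m^+\le2m^-$ for $Q$ and for every convex polygon in $Q$. Every characteristic segment of $Q$ meets $\{t=0\}$, so $m^-(Q)\le30$. With $\eta=(D/\delta)^{1/2}$, we get
\begin{equation}\label{global}
m^+(Q)\le60,\qquad m^+(Q)-m^-(Q)\le C\eta .
\end{equation}

\emph{Step 2: an estimate in the strip.}
Put $\chi(x)=\eps^{-2}(\eps-|x|)_+$, which has integral $1$, and
\[
v(t)=\int\chi\,(\rho+\xi)\,dx,\qquad g(t)=\eps^{-2}\int_{-\eps}^{\eps}|\rho-\xi|\,dx .
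\]
From $(\rho+\xi)_t=(\rho-\xi)_x$ and \eqref{global},
\begin{equation}\label{v}
|v'|\le g,\qquad 0\le v\le5/\eps,\qquad \int_{-5}^5v\,dt\le60 .
\end{equation}
We claim that
\begin{equation}\label{g}
\int_{-2}^2g\,dt\le C\eta .
\end{equation}

Let $\psi(t)=(3-|t|)_+$ and $L=\max\psi v$. Let $I_j$ and $I_j'$ be the intervals with center $2j\eps$ and lengths $2\eps$ and $4\eps$. We keep the integers $j$ for which $I_j$ meets $[-3,3]$. The square $Q_j=\{|t-2j\eps|+|x|\le2\eps\}$ lies in $Q$ and contains $I_j\times[-\eps,\eps]$. On each characteristic segment of $Q_j$, the variable $x$ covers $[0,\eps]$ or $[-\eps,0]$. Hence
\[
\tfrac12m^-(Q_j)\le\iint_{Q_j}\chi\,(\rho+\xi)\le\int_{I_j'}v,
\qquad\text{so that}\qquad
\iint_{Q_j}\rho\xi\le2\Big(\int_{I_j'}v\Big)^2
\]
by Lemma \ref{lem-env}. For $t\in I_j$ and $s\in I_j'$, we have $\psi(t)v(s)\le(\psi(s)+3\eps)v(s)\le L+15$. Summing over $j$ and using \eqref{v},
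\[
\int\!\!\int_{-\eps}^{\eps}\psi\,\rho\xi\,dx\,dt\le8\eps(L+15)\sum_j\int_{I_j'}v\le C\eps(L+1).
\]
For $|x|\le\eps$ we have $|\rho-\xi|^2\le2\nu\rho\xi/\lambda$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{psig}
\int\psi g\,dt\le C\eps^{-2}(D/\lambda)^{1/2}\big(\eps(L+1)\big)^{1/2}\le C\eta\,(L+1)^{1/2}.
\end{equation}
On the other hand, $L\le\int|(\psi v)'|\le60+\int\psi g$. Since $\eta\le1$, it follows that $L\le C$, and \eqref{psig} implies \eqref{g}.

\medskip
\emph{Step 3: the solution is close to a constant.}
Let $\rho^-,\xi^-$ be associated with $Q$. By \eqref{global}, for $|x|\le\eps$,
\begin{equation}\label{line}
\int_{-2}^2\Big(|\rho(t,x)-\rho^-(t+x)|+|\xi(t,x)-\xi^-(t-x)|\Big)dt\le C\eta .
\end{equation}
With \eqref{g}, this yields $\eps^{-1}\int_{-2}^2\int_{-\eps}^\eps|\rho^-(t+x)-\xi^-(t-x)|\,dx\,dt\le C\eta$. Replacing $(t,x)$ by $(t-x/2,x/2)$, we obtain
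\[
\int_{-1}^1\!\int\chi(x)\,|\rho^-(t)-\xi^-(t-x)|\,dx\,dt\le C\eta .
\]
By \eqref{line}, we may replace $\xi^-(t-x)$ here by $\xi(t,x)$. Moreover $|\int\chi\xi\,dx-v/2|\le g$, and $|v(t)-v(0)|\le C\eta$ for $|t|\le1$ by \eqref{v} and \eqref{g}. Thus $\int_{-1}^1|\rho^--v(0)/2|\le C\eta$. The same argument applies to $\xi^-$.

By \eqref{global} again, $U(0,\cdot)$ is within $C\eta$ of $\frac12v(0)(1,1)$ in $[L^1(\mT)]^2$. So at the middle of the chosen time interval,
\[
\|U-\Pi U\|_1\le C\eta\le C(N\delta)^{-1/2}.
\]
The left side is non-increasing in time by (P1). We conclude by taking $N=\lceil C_0/\delta\rceil$ with a large universal $C_0$.
\end{proof}

\subsection{The dynamic boundary condition}

\begin{proposition}\label{pro-dyn}
In the dynamic case, if $0\le a\le M$ and $T=\lceil100/\delta\rceil$, then $S_a(T,0)$ has norm at most $1/2$ on $X_1$.
\end{proposition}

\begin{proof}
We have $1-|r|\ge\sigma$. By (P1) and (P3), we may assume that $r\ge0$, that $a$ is smooth, and that the data $V_0\ge0$ are smooth, compactly supported, and of norm $1$. Let $V=(V_1,V_2)$ be the solution, and $\beta(t)=V_1(t,0)+V_2(t,1)$. Then
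$\frac d{dt}\|V\|_1=-(1-r)\beta$,
so $\sigma\int_0^T\beta\le1$. Apply \eqref{entropy} to $U=(1,1)+V$. Since $\log(1+s)-\log(1+rs)\le(1-r)s$ for $s\ge0$,
\[
\int_0^T\!\!\int_0^1\nu\le\|V(T)\|_1+(1-r)\int_0^T\beta=1 .
\]
Hence there is a square $Q=[t_0,t_0+1]\times[0,1]$, with $0\le t_0\le T-1$, such that $D(Q)+\sigma B\le2/T$, where $B=\int_{t_0}^{t_0+1}\beta$.

Each characteristic segment of $Q$ has an endpoint on $\{x=0\}$ or $\{x=1\}$, so $m^-(Q)\le4+2B$. Also $m^+(Q)\ge4+\|V(t_0)\|_1$. With $\theta=\frac12\sqrt{MD(Q)}<1$, Lemma \ref{lem-env} gives $(1-\theta)(4+\|V(t_0)\|_1)\le4+2B$. Therefore
\[
\|V(T)\|_1\le\|V(t_0)\|_1\le2B+5\theta\le\frac4{T\delta}+\frac52\Big(\frac2{T\delta}\Big)^{1/2}\le\frac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm-decay}}
The hypotheses of Propositions \ref{pro-circle} and \ref{pro-dyn} are invariant under translation and reversal of time. By (P2) and duality, their conclusions hold in $L^\infty$ as well, and then in every $L^p$ by the Riesz--Thorin theorem. Iterating and using (P1), we find a universal $c_0>0$ such that
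\begin{equation}\label{Sa}
\|S_a(t,s)U\|_p\le2e^{-c_0\delta(t-s)}\|U\|_p\qquad\text{for admissible }U .
\end{equation}
The vector $b\Lambda U$ is admissible, and $\|b\Lambda U\|_p\le\|b\|_{L^\infty}\|U\|_p$. So Duhamel's formula and Gronwall's lemma give, for the perturbed equation,
\[
\|U(t)\|_p\le2e^{(-c_0\delta+2\|b\|_{L^\infty})t}\|U(0)\|_p .
\]
This is obtained for $p<+\infty$ and passes to the limit $p\to+\infty$. Since $E_p\le2^{1-1/p}\|U\|_p\le2E_p$, the theorem holds with $c=c_0/3$. \qed

\medskip
The following consequence uses the argument of Datko \cite{Da}.

\begin{lemma}\label{lem-kin}
Assume \eqref{H} and let $b$ be bounded. Suppose that there is $C_1$ such that, for every $s\ge0$, every admissible solution on $[s,+\infty)$ satisfies $\int_s^\infty\|\Lambda U\|^2dt\le C_1\|U(s)\|^2$. Then \eqref{W} is exponentially stable.
\end{lemma}

\begin{proof}
Treat $-b\Lambda U$ as a source. By \eqref{Sa} and Young's inequality, there is $C_2$ independent of $s$ with
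$\sup_{t\ge s}\|U(t)\|^2+\int_s^\infty\|U\|^2\le C_2\|U(s)\|^2$.
Hence
\[
(t-s)\|U(t)\|^2\le C_2\int_s^t\|U\|^2\le C_2^2\|U(s)\|^2,
\]
and the norm is halved on every interval of length $4C_2^2$.
\end{proof}

\section{Dampings with elliptic holes}\label{sec-holes}

In this section the constants may depend on $\vartheta$ and $\ell$, and in the proof of (ii) also on $x_1$. Let $\Omega=(0,1)^2\setminus\overline\cE$. In the variables $\tau=(t-1/2)/\ell$ and $y=(x-x_1)/\ell$, the curve $\partial\cE$ is parametrized by $\tau=\sin\vartheta\sin\theta$, $y=\cos\vartheta\cos\theta$. On it,
\begin{equation}\label{bdry}
y+\tau=\cos(\theta-\vartheta),\qquad y-\tau=\cos(\theta+\vartheta).
\end{equation}

\subsection{Proof of Theorem \ref{thm-holes}(i)}
Let $0<\alpha\le1$ and $P=S_{a_M-\alpha}(1,0)$. Since $a_M(1-t,x)=a_M(t,x)$, (P2) gives $P^*=RPR$. We check the other hypotheses of Lemma \ref{lem-spec}.

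\medskip
\emph{Step 1: a motion confined to the hole.}
Choose an even integer $n\ge2$ with $n\vartheta\in2\pi\mathbb Z$. Let $F$ be the polynomial such that $F(\cos\theta)=\cos(n\theta)-1$. Put $\varphi(x)=F(y/\cos\vartheta)$ for $|y|\le\cos\vartheta$, and $\varphi(x)=0$ otherwise. As $F(\pm1)=0$, the function $\varphi$ is Lipschitz with compact support in $(0,1)$. Define
\[
Z=\big(F(y+\tau),F(y-\tau)\big)\ \text{ in }\cE,\qquad Z=(\varphi,\varphi)\ \text{ in }[0,1]^2\setminus\cE .
\]
By \eqref{bdry} and the choice of $n$, all these components equal $\cos(n\theta)-1$ on $\partial\cE$. So $Z$ is Lipschitz in $[0,1]^2$. It vanishes near $x=0$ and $x=1$, and thus satisfies \eqref{BC} for every $r$. Moreover
\[
Z_t=\cA Z+G,\qquad G=(-\varphi',\varphi')\mathbf 1_\Omega .
\]
The properties we need are
\begin{equation}\label{Z}
G=\Lambda G\in L^\infty,\qquad G=0\text{ in }\cE,\qquad \Lambda Z=0\text{ outside }\cE,\qquad Z(0)=Z(1)=:Z_0,
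\end{equation}
together with $c_1:=\int_0^1\|\Lambda Z\|^2dt>0$, which holds because $F$ is not constant.

\medskip
\emph{Step 2: verification of \eqref{test}.}
Let $U(t)=S_{a_M-\alpha}(t,0)Z_0$, $W=U-Z$, and $\eta=(\alpha^2+1/M)^{1/2}$. Since $a_M\Lambda Z=0$,
\[
W_t=\cA W-(a_M-\alpha)\Lambda W+\alpha\Lambda Z-G,\qquad W(0)=0 .
\]
Since $a_M=M$ wherever $G\ne0$,
\begin{equation}\label{GW}
|\langle G,W\rangle|=|\langle G,\Lambda W\rangle|\le CM^{-1/2}\|\sqrt{a_M}\,\Lambda W\| .
\end{equation}
So (P4) gives $\frac d{dt}\|W\|^2+\|\sqrt{a_M}\,\Lambda W\|^2\le3\|W\|^2+C\eta^2$, and hence
\begin{equation}\label{West}
\sup_{0\le t\le1}\|W(t)\|^2+\int_0^1\|\sqrt{a_M}\,\Lambda W\|^2dt\le C\eta^2 .
\end{equation}
In particular $\|\Lambda PZ_0\|^2=\|\Lambda W(1)\|^2\le C\eta^2$.

Now use $Z$ as a test function in the equation for $U$. There is no boundary term, and $\langle Z,G\rangle=0$ by \eqref{Z}. We get
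\[
\frac d{dt}\langle U,Z\rangle=\alpha\langle U,\Lambda Z\rangle+\langle U,G\rangle
=\alpha\|\Lambda Z\|^2+\alpha\langle W,\Lambda Z\rangle+\langle W,G\rangle .
\]
By \eqref{GW} and \eqref{West}, the last two terms have integrals $O(\eta^2)$ over $(0,1)$. Therefore
\[
\langle PZ_0,Z_0\rangle-2\|\Lambda PZ_0\|^2\ge\|Z_0\|^2+c_1\alpha-C\eta^2 .
\]
If $K/M\le\alpha\le c$, then $\eta^2\le(c+1/K)\alpha$. For $c$ small and $K$ large, \eqref{test} follows with $\mu_0=e^{c\alpha}$.

\medskip
\emph{Step 3: the bound $\|P\Lambda\|\le1/2$.}
Data in the range of $\Lambda$ correspond to $u(0,\cdot)=0$. By density, take $u_t(0,\cdot)\in C_c^\infty(0,1)$. Up to the time $t_1=1/2-\ell$, the total damping is the constant $m=M-\alpha>0$. The energy $e(t)=\int_0^1(u_t^2+u_x^2)$ is non-increasing on $[0,t_1]$, and $\int_0^{t_1}\!\int_0^1u_t^2\le e(0)/(2m)$.

Multiply the equation by $u$ and integrate. The boundary term is $0$ or $\frac\kappa2\big(u(t_1,0)^2+u(t_1,1)^2\big)$. Dropping it, we obtain
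\[
\int_0^{t_1}\!\!\int_0^1(u_x^2-u_t^2)\le-\int_0^1\Big(uu_t+\frac m2u^2\Big)(t_1,x)\,dx\le\frac{e(0)}{2m}.
\]
Thus $t_1e(t_1)\le\int_0^{t_1}e\le3e(0)/(2m)$. By (P4), the norm grows by a factor at most $\exp(\alpha)$ on $[t_1,1]$. Hence $\|P\Lambda\|^2\le C/(M-1)$. This is at most $1/4$ because $M\ge K/c$ is large.

\medskip
\emph{Step 4: growth in $L^p$.}
By Lemma \ref{lem-spec}, there is $\mu>e^{c\alpha}$ such that $P^j$ has norm at least $\mu^j$ on $X_2$ for all $j$. Since $(P^j)^*=RP^jR$, the norms of $P^j$ on $X_p$ and on $X_{p'}$ are equal, where $1/p+1/p'=1$. By the Riesz--Thorin theorem, they are at least $\mu^j$. The uniform boundedness principle provides $U_0\in X_p$ with $\sup_je^{-c\alpha j}\|P^jU_0\|_p=+\infty$. In the Dirichlet case we make $U_0$ admissible by subtracting a multiple of $(1,1)$, which is fixed by $P$. \qed

\begin{remark}
The discontinuity of $a_M$ is not needed. For fixed $M$ and $\alpha$, inequality \eqref{test} is strict. By (P3), it persists when $a_M$ is mollified with an even kernel of small support, and Steps 3 and 4 are unchanged.
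\end{remark}

\subsection{Proof of Theorem \ref{thm-holes}(ii)}
We claim that, if $M$ is large and $\|b\|_{L^\infty}\le K/M$, then every $L^2$ solution of \eqref{S} in $(0,1)^2$ with $q=a_M+b$ satisfies
\begin{equation}\label{claim}
2K\iint_{(0,1)^2}|\rho-\xi|^2\le M^2\iint_\Omega|\rho-\xi|^2 .
\end{equation}
Granting this, (P4) gives $\|U(j+1)\|^2+\frac{2K}M\int_j^{j+1}\|\Lambda U\|^2\le\|U(j)\|^2$ on every period. Summing over $j$, and using (P4) on the initial fraction of a period, we see that Lemma \ref{lem-kin} applies.

Suppose that the claim is false. Then there are $M_j\to+\infty$, perturbations $b_j$, and solutions $(\rho_j,\xi_j)$ such that
\[
\|\rho_j-\xi_j\|_{L^2((0,1)^2)}=1,\qquad M_j\|\rho_j-\xi_j\|_{L^2(\Omega)}\le\sqrt{2K}.
\]
The functions $f_j=\frac12(a_{M_j}+b_j)(\rho_j-\xi_j)$ are bounded in $L^2((0,1)^2)$ and tend to $0$ in $L^2(\cE)$. We have
\begin{equation}\label{grad}
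(\partial_t-\partial_x)\rho_j=-f_j,\qquad(\partial_t+\partial_x)\rho_j=f_j+(\partial_t+\partial_x)(\rho_j-\xi_j).
\end{equation}
So $(\nabla\rho_j)$ is relatively compact in $H^{-1}(\Omega)$.

The open set $\Omega$ is bounded, connected, and Lipschitz. Ne\v cas' inequality \cite[Chapter I, \S2]{GR} states that $\|g\|_{L^2(\Omega)}\le C\|\nabla g\|_{H^{-1}(\Omega)}$ for $g\in L^2(\Omega)$ of mean zero. Subtract from both $\rho_j$ and $\xi_j$ the mean of $\rho_j$ over $\Omega$, which preserves \eqref{S}. Along a subsequence, $\rho_j$ and $\xi_j$ then converge in $L^2(\Omega)$ to a common limit $w$. By \eqref{grad}, $w\in H^1(\Omega)$.

Each characteristic line meeting $\cE$ first crosses $\Omega$ along a segment whose length is bounded below. Estimate the value at the entry point by one-dimensional interpolation on that segment, and then integrate along the line. For $\partial=\partial_t\pm\partial_x$ this gives
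\[
\|g\|_{L^2(\cE)}^2\le C\Big(\|g\|_{L^2(\Omega)}^2+\|g\|_{L^2(\Omega)}\|\partial g\|_{L^2(\Omega)}+\|\partial g\|_{L^2(\cE)}^2\Big)
\]
whenever $g,\partial g\in L^2((0,1)^2)$. Applying it to $\rho_j-\rho_k$ and $\xi_j-\xi_k$, we find that $(\rho_j,\xi_j)$ converges in $L^2((0,1)^2)$. The limit satisfies $\|\rho-\xi\|_{L^2}=1$ and
\[
\rho=\xi=w\ \text{ in }\Omega,\qquad (\rho,\xi)=\big(F_+(y+\tau),F_-(y-\tau)\big)\ \text{ in }\cE,
\]
for some measurable functions $F_\pm$ on $(-1,1)$.

Both $(\partial_t-\partial_x)\rho$ and $(\partial_t+\partial_x)\xi$ belong to $L^2((0,1)^2)$. So $\rho$ and $\xi$ are continuous along almost every line of their respective families. Each family is transversal to $\partial\cE$ except at two points. By \eqref{bdry}, the trace $w_0$ of $w$ on $\partial\cE$ therefore satisfies
\[
w_0(\theta)=F_+(\cos(\theta-\vartheta))=F_-(\cos(\theta+\vartheta))\quad\text{for a.e. }\theta\in\mR/2\pi\mathbb Z .
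\]
It is invariant under the two reflections $\theta\mapsto\pm2\vartheta-\theta$, and hence under the rotation by $4\vartheta$. This rotation is ergodic, so $w_0$ is constant. Then $F_+$ and $F_-$ equal the same constant, and $\rho=\xi$ a.e. in $(0,1)^2$. This contradiction proves \eqref{claim}. \qed

\section{On the case of a damping independent of time}\label{sec-stat}

\subsection{Proof of Theorem \ref{thm-stat}}
By \eqref{Sa}, $S_a$ is an exponentially stable semigroup on the admissible subspace of $X_2$. Consider $u_{tt}-u_{xx}+au_t=h$ with zero data and $h\in L^2(\mR_+\times(0,1))$. The Fourier transform in time of $U$ is the resolvent of the generator applied to that of $(h,-h)$. So the transforms of $u_t$ and $u_x$ satisfy the hypotheses of Lemma \ref{lem-res}. By Plancherel's theorem, $\|u_t\|_{L^2}\le C\Gamma\|h\|_{L^2}$.

Let now $U$ be an admissible solution of the perturbed equation starting at time $s$. Take $h=-bu_t$ on $(s,s+T)$ and $h=0$ afterwards. With \eqref{Sa} for the contribution of the data, we obtain
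\[
\|\Lambda U\|_{L^2(s,s+T;X_2)}\le C\delta^{-1/2}\|U(s)\|+C\Gamma\|b\|_{L^\infty}\|\Lambda U\|_{L^2(s,s+T;X_2)} .
\]
If $C\Gamma\|b\|_{L^\infty}\le1/2$, the last term can be absorbed, as in the usual small gain argument. We let $T\to+\infty$ and apply Lemma \ref{lem-kin}. \qed

\subsection{Three stationary examples}
The remaining upper bounds come from separation of variables.

\begin{proposition}\label{pro-ex}
There are universal $c_*,C>0$ such that, for each boundary condition, \eqref{W} has a non-zero complex solution $e^{st}v(x)$, with $s\ne0$ and $v\in W^{2,\infty}(0,1)$, in each of the following situations.
\begin{enumerate}
\item[(a)] $M\ge4\pi$, $a\equiv M$, and $b=0$. Here $-8\pi^2/M\le s<0$.
\item[(b)] $\sigma\sqrt M\le c_*$ and $b\equiv-\alpha\in[-1,0]$, with $a=\lambda\mathbf 1_{\{|x-1/2|<\eps_0\}}$ and $\lambda\le M$ in the Dirichlet and Neumann cases, and $a=0$ in the dynamic case. Here $|\operatorname{Re}s-\alpha/2|\le C\sigma$.
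\item[(c)] $M\ge C$, $a=M\mathbf 1_{\{|x-1/2|>1/4\}}$, and $b\equiv-\alpha\in[-1,0]$. Here $|\operatorname{Re}s-\alpha/2|\le CM^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $y=x-1/2$. For (a), let $s(k)=-M/2+(M^2/4-k^2)^{1/2}\ge-2k^2/M$ for $\pi\le k\le2\pi$. In the Dirichlet and Neumann cases, take $k=\pi$ and $v=\sin\pi x$ or $v=\cos\pi x$. In the dynamic case, take $v=\cos ky$ with $k\tan(k/2)=\kappa s(k)$. This equation has a root in $(\pi,2\pi)$ by the intermediate value theorem.

For (b) and (c), let $k_0\in\{i\pi,2i\pi\}$. For $|k-k_0|\le1$, set
\[
s=s(k)=\frac\alpha2+k\Big(1+\frac{\alpha^2}{4k^2}\Big)^{1/2}.
\]
Then $s^2-\alpha s=k^2$, $\operatorname{Im}s\ge1$, $|s|+|s'|\le C$, and $\operatorname{Re}s(k_0)=\alpha/2$. The equation becomes $v''=(k^2+sa)v$. We shall reduce the boundary conditions to $\Phi(k)=O(\eta)$, where the right side is holomorphic and $\Phi$ is a fixed entire function with a simple zero at $k_0$. For small $\eta$, Rouch\'e's theorem then gives a root with $|k-k_0|\le C\eta$, and so $|\operatorname{Re}s-\alpha/2|\le C\eta$.

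In the Dirichlet and Neumann cases of (b), take $v$ odd in $y$ with $v'=1$ at $y=0$. The quantity $\lambda\eps_0^2=(\lambda\sigma^2)^{1/3}\le c_*^{2/3}$ is small, so $|v|\le Cy$ for $0\le y\le\eps_0$. For $y\ge\eps_0$, variation of constants gives $kv=B_1\sinh ky-B_2\cosh ky$, where
\[
B_1=1+\lambda s\int_0^{\eps_0}v\cosh ky\,dy=1+O(\lambda\eps_0^2),\qquad
B_2=\lambda s\int_0^{\eps_0}v\sinh ky\,dy=O(\sigma).
\]
The Dirichlet condition becomes $\sinh(k/2)=O(\sigma)$, and the Neumann condition becomes $\cosh(k/2)=O(\sigma)$. In the dynamic case, take $v=\cosh ky$. The condition $k\sinh(k/2)+\kappa s\cosh(k/2)=0$ has the first form if $\kappa\le1$ and the second if $\kappa>1$.

In (c), take $v$ even in $y$ and equal to $\cosh ky$ for $|y|\le1/4$. Let $m=(k^2+Ms)^{1/2}$. For large $M$, we have $\operatorname{Re}m\ge c\sqrt M$ and $\operatorname{Re}(s/m)>0$. On $0\le x\le1/4$, the function $v$ must be a multiple of $e^{mx}+\zeta e^{-mx}$, where $\zeta$ is $-1$, $1$, or $(m-\kappa s)/(m+\kappa s)$. In each case $|\zeta|\le1$, so $v/v'=O(M^{-1/2})$ at $x=1/4$. The matching condition becomes $\cosh(k/4)=O(M^{-1/2})$, with $k_0=2i\pi$.
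\end{proof}

\subsection{Proof of Corollary \ref{cor}}
The lower bounds are Theorems \ref{thm-decay} and \ref{thm-stat}. For the upper bounds, we use the real and imaginary parts of the solutions in Proposition \ref{pro-ex}.

If $\delta=1/M$, then $M$ is large, and (a) gives $\gamma_p\le C/M$. Theorem \ref{thm-holes}(i) with $x_1=1/2$, $\ell=1/4$, and $\vartheta=\pi/4$ gives $\alpha_p\le C/M$. Indeed, this $a_M$ satisfies \eqref{H} with $x_0=1/8$.

If $\delta=\sigma$, then $\sigma\sqrt M\le\sqrt\delta\le c_*$. We apply (b) with $\alpha=0$, and then with $\alpha$ a large universal multiple of $\sigma$. This gives $\gamma_p\le C\sigma$ and $\alpha_p\le C\sigma$.

Finally, (b) gives $\alpha_2^{\rm stat}\le C\sigma$ whenever $\sigma\sqrt M\le c_*$. In the opposite case $M^{-1/2}\le\sigma/c_*$, and the smallness of $\delta$ forces $M$ to be large. The damping in (c) satisfies \eqref{H} with $x_0=1/8$, and so $\alpha_2^{\rm stat}\le CM^{-1/2}\le C\min\{\sigma,M^{-1/2}\}$. \qed

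\end{document}
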